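# Monodic Temporal Prefix Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known decidable prefix classes of monodic First-Order Temporal Logic (FOTL) are obtained by renaming, which spends a universal quantifier on every variable that crosses a temporal operator. We ask when this quantifier is really needed.

We work without equality and function symbols, over the natural numbers, and allow infinite domains. We sort the arguments of temporal operators into four kinds and prescribe a subword-closed set of quantifier patterns for each kind, always allowing single quantifiers in closed arguments. Satisfiability for every resulting class is EXPSPACE-complete, 2NEXPTIME-complete or undecidable, and we determine which, for both constant and expanding domains. In particular, the Gödel class $\exists^*\forall^2\exists^*$ remains decidable when temporal operators are inserted anywhere that monodicity permits, but it becomes 2NEXPTIME-complete. We also obtain an equality-free monodic class that is decidable over expanding domains and undecidable over constant domains.

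## 1 Introduction

The monodic fragment of FOTL, in which temporal subformulae have at most one free variable, was introduced by Hodkinson, Wolter and Zakharyaschev [7]. It is axiomatisable [12], and suitable restrictions of its first-order part make it decidable. The monadic and two-variable monodic fragments are EXPSPACE-complete, and the packed one is 2EXPTIME-complete [6]. In each case, the complexity is the larger of EXPSPACE and that of the underlying first-order fragment.

Prefix classes, the traditional subject of the classical decision problem [2], were brought into this setting by Degtyarev, Fisher and Konev [3]; see also [8]. They proved the decidability of Gödel and Maslov classes *temporalised by renaming*. Renaming replaces a formula $\psi(x)$ under a temporal operator by an atom $P(x)$ and adds the definition $\forall x(P(x)\Rightarrow\psi(x))$. As they observed, this takes

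$$\exists x\,\Box\Diamond\,\forall y\forall z\exists u\,\Phi(x,y,z,u)$$

from the Gödel class into the undecidable class $\forall^3\exists$, and their definition excludes such formulae. In this particular sentence, $x$ can be replaced by a constant. That remedy fails once the sentence is placed under $\Box$, since each moment may then supply a new witness.

Is the extra quantifier a by-product of the normal form, or a real source of undecidability? We show that the answer depends on how $x$ is bound, on whether a $\bigcirc$ separates the binding from $\psi$, and on whether domains may expand. These distinctions give four kinds of subformula. For FOTL without equality and function symbols, we determine decidability and exact complexity for all subword-closed restrictions on the quantifier patterns of the four kinds, assuming that closed subformulae may use single quantifiers.

The classification has three notable consequences.

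- Every decidable classical prefix class, taken with conjunctions and an unrestricted relational vocabulary, stays decidable when monodic temporal operators are inserted.
- For the Gödel class this costs an exponential. The first-order class is NEXPTIME-complete [2,4] and we place its temporalisation by renaming in EXPSPACE, but the full monodic class is 2NEXPTIME-complete.
- Constant and expanding domains differ in decidability. Such differences are known for monodic logics with counting or non-rigid constants [1] and for non-monodic bundled modal fragments [11]. Our example is monodic and uses neither feature.

Section 2 fixes notation, and Section 3 states the classification. Section 4 gives a normal form that avoids the extra quantifier. Section 5 solves the first-order problem to which this normal form leads. Upper and lower bounds are proved in Sections 6 and 7, and the consequences above are derived in Section 8. Section 9 concludes.

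## 2 First-Order Temporal Logic

The language has predicate symbols of all arities and constants, but no equality or function symbols. Formulae are in negation normal form. They are built from literals, **true** and **false** using $\wedge,\vee,\forall,\exists$, $\bigcirc$ (next), $\mathrm U$ (until) and $\mathrm W$ (weak until). We put $\Diamond\psi=\mathbf{true}\,\mathrm U\,\psi$ and $\Box\psi=\psi\,\mathrm W\,\mathbf{false}$. Other Boolean connectives are abbreviations.

By a subformula we mean an occurrence. Bound variables are understood to be renamed apart, so each is either *existential* or *universal*. A sentence is *monodic* if every subformula whose main connective is temporal has at most one free variable.

A temporal structure $\mathfrak M$ is a sequence of first-order structures $\mathfrak M_t$, $t\in\mathbb N$, with non-empty domains $D_t$ and rigid constants. Domains are *constant* if all $D_t$ coincide, and *expanding* if $D_t\subseteq D_{t+1}$. The formula $\psi\,\mathrm U\,\chi$ holds at $t$ if $\chi$ holds at some $s\ge t$ and $\psi$ holds throughout $[t,s)$. The formula $\psi\,\mathrm W\,\chi$ also allows $\psi$ to hold forever. A sentence is *satisfiable* if it holds at moment 0 of some structure.

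Following [3], a problem in *Divided Separated Normal Form* (DSNF) is a quadruple $\langle\mathcal U,\mathcal I,\mathcal S,\mathcal E\rangle$ standing for

$$\mathcal I\wedge\Box\mathcal U\wedge\Box\forall x\,\mathcal S\wedge\Box\forall x\,\mathcal E .$$

Here $\mathcal U$ and $\mathcal I$ are finite sets of first-order sentences. The set $\mathcal S$ consists of step clauses $L(x)\Rightarrow\bigcirc M(x)$, and $\mathcal E$ consists of eventualities $\Diamond L(x)$, where $L$ and $M$ are unary literals. *Ground* clauses use propositional literals instead.

Let $\mathfrak A$ be a first-order structure and $h$ a map from a set $D'$ onto its domain. The *inverse image* of $\mathfrak A$ has domain $D'$, makes $R(\bar e)$ true when $\mathfrak A\models R(h\bar e)$, and interprets each constant by a preimage of its value. Since there is no equality, a first-order formula holds of $\bar e$ in the inverse image exactly when it holds of $h\bar e$ in $\mathfrak A$.

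## 3 Prefix Classes

**Definition 1 (Blocks and Patterns).** The *blocks* of a monodic sentence $\phi$ are $\phi$ itself and the arguments of its temporal operators. A quantifier, and its variable, *belong* to the smallest block containing that quantifier. The *patterns* of a block are the words over $\{\forall,\exists\}$ spelled by chains of nested quantifiers belonging to it. An existential variable is *leading* if its quantifier is not in the scope of a universal quantifier of the same block.

A block with a free variable is *open*, and that variable is its *root*. An open block is *delayed* if it is contained in the argument of a $\bigcirc$ lying in the scope of the quantifier that binds its root.

**Definition 2 (Kinds).** Kinds are assigned from the outside in. A block without free variables is *closed*. An open block is *named* if

1. its root is a leading variable of a closed or named block; or
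2. it is delayed and its root is existential; or
3. it is delayed and the semantics is that of expanding domains.

Any other open block is a *witness block* if its root is existential, and a *universal block* otherwise.

**Example 1.** Let $\Phi$ be a quantifier-free first-order formula.

| Sentence | Smallest block containing $\Phi$ |
|---|---|
| $\Box\exists x\Box\Diamond\forall y\forall z\exists u\,\Phi(x,y,z,u)$ | named |
| $\Box\forall x\exists y(R(x,y)\wedge\Diamond\exists u\forall z\,\Phi(y,u,z))$ | witness |
| $\Box\forall x\exists y(R(x,y)\wedge\bigcirc\Box\forall u\forall z\,\Phi(y,u,z))$ | named |
| $\Box\forall x(P(x)\Rightarrow\bigcirc\exists u\forall z\,\Phi(x,u,z))$ | named for expanding domains, universal for constant domains |

**Definition 3 (Profile).** A *profile* $\Pi=(\Pi_c,\Pi_n,\Pi_w,\Pi_u)$ consists of four non-empty sets of words over $\{\forall,\exists\}$, each closed under deleting letters, with $\forall,\exists\in\Pi_c$. The class $[\Pi]$ consists of the monodic sentences whose closed, named, witness and universal blocks have all their patterns in $\Pi_c$, $\Pi_n$, $\Pi_w$ and $\Pi_u$, respectively. The profile is *generative* if $\forall\exists\in\Pi_c\cup\Pi_n$ or $\exists\in\Pi_u$.

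An expression such as $\exists^*\forall^2\exists^*$ denotes the words of that form together with all their subwords.

**Theorem 1 (Classification).** Fix either constant or expanding domains, and let $\Pi$ be a profile.

1. If $\Pi$ is not generative, satisfiability for $[\Pi]$ is EXPSPACE-complete.
2. Suppose that $\Pi$ is generative and
$$\Pi_c,\Pi_n\subseteq\exists^*\forall^2\exists^*,\qquad \Pi_w\subseteq\exists^*\forall\exists^*,\qquad \Pi_u\subseteq\forall\exists^*. \tag{G}$$
Then satisfiability is 2NEXPTIME-complete if $\forall\forall\in\Pi_n$, and EXPSPACE-complete otherwise.
3. If $\Pi$ is generative and (G) fails, satisfiability is undecidable.

Sections 4–7 contain the proof.

**Note 1.** In terms of patterns, the Gödel class temporalised by renaming [3] has $\Pi_c=\exists^*\forall^2\exists^*$ and $\Pi_n=\Pi_w=\Pi_u=\forall\exists^*$. It contains none of the sentences of Example 1. The largest class satisfying (G) contains the first three, and over expanding domains it contains all four.

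## 4 Temporalisation by Representatives

Renaming requires every element labelled $P$ to satisfy $\psi$. For selected blocks, we require this of only one element with each combination of labels.

**Definition 4 (Admissible Set).** A set $\mathcal R$ of open blocks of $\phi$ is *admissible* if the semantics is that of expanding domains, or if all blocks in $\mathcal R$ have existential roots.

Fix such a set. We introduce new unary predicates $P_\psi$ for every block $\psi$, and $X_\zeta,Y_\zeta,Z_\zeta$ for every subformula $\zeta$ whose main connective is temporal. When the subscript is a sentence, the symbol is a proposition and its argument below is to be ignored.

We associate a first-order formula $\xi^\circ$ with each subformula $\xi$. The translation fixes literals, **true** and **false**, and commutes with $\wedge,\vee,\forall,\exists$. For temporal subformulae,

$$\zeta^\circ=\begin{cases}X_\zeta(x)&\text{if }\zeta=\bigcirc\psi,\\ \chi^\bullet\vee(\psi^\bullet\wedge X_\zeta(x))&\text{if }\zeta=\psi\,\mathrm U\,\chi\text{ or }\psi\,\mathrm W\,\chi,\end{cases}$$

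where $\psi^\bullet$ is $\psi^\circ$ if $\psi\in\mathcal R$, and $P_\psi(x)$ otherwise.

A *colour* $\gamma$ chooses one of $Q(x)$ and $\neg Q(x)$ for every new unary predicate $Q$. The conjunction of these literals is $F_\gamma(x)$. An element is *honest* if it satisfies

$$H(x)=\bigwedge_{\psi\in\mathcal R}(P_\psi(x)\Rightarrow\psi^\circ(x)).$$

**Definition 5 (Represented Problem).** The DSNF problem $\mathsf P(\phi,\mathcal R)$ has initial part $\{P_\phi\}$. Its step clauses are $X_\zeta(x)\Rightarrow\bigcirc P_\psi(x)$ for $\zeta=\bigcirc\psi$, and $X_\zeta(x)\Rightarrow\bigcirc Y_\zeta(x)$ for the other $\zeta$. Its eventualities are $\Diamond Z_\zeta(x)$ for $\zeta=\psi\,\mathrm U\,\chi$. Its universal part consists of the following sentences.

- **(u1)** $\forall x(Y_\zeta(x)\Rightarrow P_\chi(x)\vee(P_\psi(x)\wedge X_\zeta(x)))$ for $\zeta=\psi\,\mathrm U\,\chi$ or $\psi\,\mathrm W\,\chi$, and also $\forall x(Z_\zeta(x)\wedge Y_\zeta(x)\Rightarrow P_\chi(x))$ in the case of $\mathrm U$.
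- **(u2)** $\forall x(P_\psi(x)\Rightarrow\psi^\circ(x))$ for every block $\psi\notin\mathcal R$.
- **(u3)** $H(c)$ for every constant $c$ of $\phi$, and $\exists xF_\gamma(x)\Rightarrow\exists x(F_\gamma(x)\wedge H(x))$ for every colour $\gamma$.

**Theorem 2 (Representatives).** If $\mathcal R$ is admissible, then $\phi$ is satisfiable if, and only if, $\mathsf P(\phi,\mathcal R)$ is satisfiable under the same semantics.

*Proof.* ($\Rightarrow$) In a model of $\phi$, interpret $P_\psi$ as $\psi$. For $\zeta=\bigcirc\psi$, interpret $X_\zeta$ as $\zeta$. For the other $\zeta$, interpret $X_\zeta$, $Y_\zeta$ and $Z_\zeta$ as $\bigcirc\zeta$, $\zeta$ and $\zeta\Rightarrow\chi$. Then $\xi^\circ$ is equivalent to $\xi$ at every moment, all elements are honest, and all clauses hold.

($\Leftarrow$) Let $\mathfrak M$ be a model of the problem. By (u3), for each $t$ there is a map $r_t:D_t\to D_t$ that fixes the honest elements of $\mathfrak M_t$ and sends every element to an honest one of the same colour. In particular, it fixes the values of constants.

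For constant domains put $D'_t=D_t\times\mathbb N$. For expanding domains put $D'_t=\{(d,k)\mid k\le t,\ d\in D_k\}$. Define a surjection $h_t:D'_t\to D_t$ by

$$h_t(d,k)=\begin{cases}d&\text{if }t\le k,\\ r_t(d)&\text{if }t>k.\end{cases}$$

Thus $(d,k)$ behaves like $d$ up to moment $k$, and like an honest element afterwards. Let $\mathfrak M'_t$ be the inverse image of $\mathfrak M_t$ under $h_t$, with $c$ interpreted as $(c^{\mathfrak M},0)$.

*Claim.* Let $\mathfrak a$ assign elements of $D'_t$ to the free variables of a subformula $\xi$, giving each existential variable a value $(d,k)$ with $k\le t$. If $\mathfrak M_t\models^{h_t\mathfrak a}\xi^\circ$, then $\mathfrak M'_t\models^{\mathfrak a}\xi$.

We use induction on $\xi$. Literals, $\wedge$, $\vee$ and $\forall$ are immediate. For $\exists$, a witness $d$ in $\mathfrak M_t$ gives the witness $(d,t)$.

Consider a temporal subformula $\zeta(x)$, and let $\mathfrak a(x)=e=(d,k)$. (For closed $\zeta$, omit the elements.) At every $s\ge t$, the elements $d$ and $h_s(e)$ have the same colour. We first show, for an argument $\psi$ of $\zeta$ and $s\ge t$, that

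$$\text{if }\mathfrak M_s\models P_\psi(d),\text{ and }\psi\notin\mathcal R\text{ or }s>t,\text{ then }\mathfrak M'_s\models\psi(e). \tag{$*$}$$

If $\psi\notin\mathcal R$, then $\mathfrak M_s\models\psi^\circ(h_se)$ by (u2). If $\psi\in\mathcal R$, then $x$ is existential or domains are expanding, and in both cases $k\le t<s$. So $h_s(e)$ is honest, and again $\mathfrak M_s\models\psi^\circ(h_se)$. The induction hypothesis gives $(*)$.

It follows, by $(*)$ or directly by the induction hypothesis, that $\mathfrak M_t\models\psi^\bullet(h_te)$ implies $\mathfrak M'_t\models\psi(e)$.

If $\zeta=\bigcirc\psi$, the step clause gives $P_\psi(d)$ at $t+1$, and $(*)$ applies.

Let $\zeta$ be $\psi\,\mathrm U\,\chi$ or $\psi\,\mathrm W\,\chi$. If $\chi^\bullet(h_te)$ holds at $t$, we are done. Otherwise $\mathfrak M'_t\models\psi(e)$ and $\mathfrak M_t\models X_\zeta(d)$. By the step clause and (u1), both $Y_\zeta(d)$ and $P_\psi(d)$ hold from $t+1$ until $P_\chi(d)$ holds, or forever if it never does. In the case of $\mathrm U$, the eventuality and (u1) exclude the latter possibility. Now $(*)$ gives $\mathfrak M'_t\models\zeta(e)$, proving the claim.

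Finally, $\mathfrak M_0\models\phi^\circ$ by (u2), so $\mathfrak M'_0\models\phi$. ∎

As in [3], a *colour scheme* $\mathcal C=(\Gamma,\theta,\rho)$ consists of a non-empty set $\Gamma$ of colours, a valuation $\theta$ of the new propositions, and a map $\rho$ from the constants to $\Gamma$. It is *realisable* if $\mathcal U$ has a first-order model with exactly these colours, this valuation and these colours of constants.

Let $\alpha_{\mathcal C}$ be the conjunction of (u1), (u2), the literals of $\theta$, and $H(c)\wedge F_{\rho(c)}(c)$ for all constants $c$. Its size is polynomial in $|\phi|$. The scheme $\mathcal C$ is realisable exactly when the following sentence is satisfiable:

$$\alpha_{\mathcal C}\wedge\bigwedge_{\gamma\in\Gamma}\exists x(F_\gamma(x)\wedge H(x))\wedge\forall x\bigvee_{\gamma\in\Gamma}F_\gamma(x). \tag{1}$$

The *named form* of (1) is obtained by replacing each displayed $\exists x$ by a new constant $c_\gamma$.

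The next lemma follows the usual quasimodel argument [3,6,7]. We include it because our universal part has exponential size.

**Lemma 1.** Consider a class of pairs $(\phi,\mathcal R)$ with $\mathcal R$ admissible, and measure resources in $|\phi|$. If realisability is decidable, in NEXPTIME, or in 2NEXPTIME, then satisfiability of $\phi$ is, respectively, decidable, in EXPSPACE, or in 2NEXPTIME.

*Proof.* Call $\gamma'$ a *successor* of $\gamma$ if $L(x)\in\gamma$ implies $M(x)\in\gamma'$ for every non-ground step clause $L(x)\Rightarrow\bigcirc M(x)$. Given schemes $(\Gamma_t,\theta_t,\rho_t)$, $t\in\mathbb N$, a *chain* is a sequence of colours $\gamma_t\in\Gamma_t$, over an interval of moments, each a successor of the previous one.

We claim that $\mathsf P(\phi,\mathcal R)$ is satisfiable exactly when some sequence of realisable schemes has the following properties.

- (a) The sequence $(\theta_t)$ satisfies $\mathcal I$ and the ground step and eventuality clauses. Each sequence $(\rho_t(c))$ satisfies the non-ground ones.
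- (b) Each colour in $\Gamma_t$ has a successor in $\Gamma_{t+1}$. For constant domains, each colour in $\Gamma_{t+1}$ is also a successor of one in $\Gamma_t$.
- (c) For each $\gamma\in\Gamma_t$ and each non-ground eventuality $\Diamond L(x)$, some chain leads from $\gamma$ to a later colour containing $L(x)$.

A model clearly yields such a sequence. Conversely, by (b) and (c), each $\gamma\in\Gamma_t$ lies on an infinite chain meeting every non-ground eventuality infinitely often. For constant domains this chain can be extended back to moment 0.

Choose structures $\mathfrak A_t$ realising the schemes. As elements take all sequences $(a_s)_{s\ge k}$, with $a_s$ in $\mathfrak A_s$, whose colours form such a chain; require $k=0$ for constant domains. Let $D_t$ consist of those with $k\le t$, and interpret $c$ as $(c^{\mathfrak A_s})_{s\ge0}$. Projection to the $t$-th entry maps $D_t$ onto $\mathfrak A_t$, and the inverse images form a model.

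Conditions (a)–(c) can be checked by a generalised Büchi automaton. Its state holds the current scheme, which suffices for (a) and (b). For (c) we use the breakpoint construction of [10]. For each $\Diamond L(x)$, the state also holds a set of pending colours. At each step the automaton replaces every pending colour by a guessed successor and discards those containing $L(x)$. An empty set is refilled with all current colours, and acceptance requires the set to become empty infinitely often.

Given (b), acceptance implies (c): follow successors to the next refill, and then follow the guesses. Conversely, if (c) holds, guessing along shortest chains empties the set after every refill.

States have size exponential in $|\phi|$. An accepting lasso can therefore be found in exponential space, apart from the realisability tests. With Theorem 2, this gives the first two assertions. For the third, guess a set of schemes, verify that each is realisable, and search the automaton restricted to this set. There are only doubly exponentially many schemes and states. ∎

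**Theorem 3 (Decidability by Representatives).** Let $\mathfrak C$ be a class of first-order sentences without equality or function symbols. Suppose that it has decidable satisfiability, is closed under conjunction, and contains all one-variable monadic sentences with constants. Then satisfiability is decidable for monodic sentences given with an admissible set $\mathcal R$ such that $\mathfrak C$ contains

- $\psi^\circ$, for every closed block $\psi$;
- $\forall x(P_\psi(x)\Rightarrow\psi^\circ(x))$, for every open block $\psi\notin\mathcal R$;
- $\psi^\circ(c)$, for every $\psi\in\mathcal R$ and every constant symbol $c$.

*Proof.* The named form of (1) fixes the new propositions and the colours of all constants. Evaluating the corresponding premises in (u2) and $H$ leaves a conjunction of members of $\mathfrak C$. Apply Lemma 1. ∎

For $\mathcal R=\emptyset$, this is essentially the decidability theorem of [3].

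## 5 Narrow First-Order Formulae

A witness block can give rise to the quantifier sequence $\forall\exists\exists\forall$ in (1), as in the second sentence of Example 1. To handle this we allow, in first-order formulae only, a restricted use of Skolem functions.

**Definition 6 (Narrow Formula).** An equality-free first-order formula in negation normal form is *narrow* if

1. every subformula beginning with $\forall$ has at most one free variable; and
2. every term is a variable, a constant, or $f(v)$, where $f$ is a unary function symbol and $v$ is a variable that is not universally quantified.

**Lemma 2.** Let $\alpha$ be a narrow sentence, $\eta(x)$ a narrow formula, and $\Gamma$ a non-empty set of colours over $N$ unary predicates. Satisfiability of

$$\alpha\wedge\bigwedge_{\gamma\in\Gamma}\exists x(F_\gamma(x)\wedge\eta(x))\wedge\forall x\bigvee_{\gamma\in\Gamma}F_\gamma(x) \tag{2}$$

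can be decided in nondeterministic time $2^{\mathrm{poly}(|\alpha|+|\eta|+N)}$.

*Proof.* We remove the terms, reduce to the Gödel class, and then apply a version of Gödel's criterion [2,5] that records which types are realised.

*Removing terms.* A *shape* $s$ is the identity, a function symbol $f$ of (2), or a constant $c$ of (2). Accordingly, $s(v)$ denotes $v$, $f(v)$ or $c$.

We define a translation $\sharp$. It replaces an atom $R(s_1(v_1),\dots,s_r(v_r))$ by a new predicate $R_{s_1\dots s_r}$, applied to those $v_i$ for which $s_i$ is not a constant. It commutes with $\neg,\wedge,\vee,\exists$, and

$$(\forall z\,\delta)^\sharp=\forall z\bigwedge_s(\delta[s(z)/z])^\sharp .$$

No function symbol is applied to $z$ in $\delta$, so no nested terms arise.

A model of (2) gives a model of its translation, by interpreting each new predicate as the atom it replaces. Conversely, let $\mathfrak B$ satisfy the translation. Define $\mathfrak A$ on the set of formal terms $s(b)$, with $b$ in $\mathfrak B$. Constants denote themselves. The function $f$ sends $b$ to the term $f(b)$ and is arbitrary elsewhere. The truth value of $R(s_1(b_1),\dots,s_r(b_r))$ is read from $R_{s_1\dots s_r}$ in $\mathfrak B$, unused predicates being false.

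By induction, $\mathfrak B\models\beta^\sharp(\bar b)$ implies $\mathfrak A\models\beta(\bar b)$. The universal step uses the fact that every element of $\mathfrak A$ has the form $s(b)$. Hence (2) and its translation are equisatisfiable.

*Reduction to the Gödel class.* The formulae $\alpha^\sharp$ and $\eta^\sharp$ have only polynomially many different universal subformulae. Indeed, each is determined by a universal subformula of $\alpha$ or $\eta$ and the shape substituted for its free variable, if it has one.

Working from the inside out, replace each such subformula $\forall z\,\delta(y,z)$ by a new atom $Q(y)$, or a proposition, and add $\forall y\forall z(Q(y)\Rightarrow\delta)$. At that point $\delta$ has polynomial size and only existential quantifiers. Likewise replace $\eta^\sharp(x)$ by a new atom $G(x)$ and add the corresponding implication. Guess the values of all propositions.

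The added sentences and what remains of $\alpha^\sharp$ combine into a sentence

$$\forall y\forall z\exists v_1\dots\exists v_m\,M \tag{3}$$

of polynomial size, where $M$ is quantifier-free and has no constants or function symbols. The remaining conjuncts depend only on which combinations of unary predicates are realised.

*Types.* Let $\Lambda$ contain the atoms of $M$ with variables among $y,z$, and $Q(y)$ for every unary predicate $Q$ in use. Close $\Lambda$ under all substitutions $\{y,z\}\to\{y,z\}$. A *2-type* is a valuation of $\Lambda$. A *1-type* is a valuation of the atoms of $\Lambda$ containing only $y$. A 2-type $\tau$ determines the 1-types $\tau_1,\tau_2$ of its two ends.

We claim that a non-empty set $T$ is the set of 1-types of some model of (3) exactly when there is a set $K$ of 2-types, closed under exchanging $y$ and $z$, with the following properties.

- (K1) $\{(\tau_1,\tau_2)\mid\tau\in K\}=T\times T$.
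- (K2) For each $\tau\in K$, some structure on distinct elements $b,b',e_1,\dots,e_m$ gives $(b,b')$ the type $\tau$ and satisfies $M(b,b',\bar e)$. For each $\sigma\in T$, some structure on distinct elements $b,e_1,\dots,e_m$ gives $b$ the type $\sigma$ and satisfies $M(b,b,\bar e)$. In these structures, all pairs of distinct elements have types in $K$.

Given a model, pass to an inverse image in which each element has infinitely many copies, and let $K$ consist of the types of its pairs of distinct elements. Both properties hold.

Conversely, start with one element of each type in $T$, and join distinct elements by types in $K$, using (K1). To provide witnesses for a pair $(b,b')$, possibly with $b=b'$, add $m$ new elements $\bar e$. Copy from the appropriate structure in (K2) all atoms over $b,b',\bar e$ that contain a new element. Join each new element to each other old element using (K1), and make the remaining new atoms false.

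The old atoms occurring in $M(b,b',\bar e)$ are determined by the type of $(b,b')$, so $M(b,b',\bar e)$ holds. No old atom changes, and all pairs of distinct elements still have types in $K$. Treating every pair eventually, we obtain the required model in the limit.

The algorithm guesses $T$, $K$ and the structures in (K2), in each of which only polynomially many atoms matter. It verifies (K1) and (K2), and checks the remaining conjuncts against $T$. ∎

## 6 Upper Bounds

Let $\phi\in[\Pi]$, and let $\mathcal R$ consist of its named and witness blocks. This set is admissible by Definition 2. By Lemma 1, it suffices to bound the complexity of (1).

Apart from one-variable monadic formulae, (1) is assembled from translated *copies* of blocks. The outermost copies are those of closed and universal blocks in (u2), and those of members of $\mathcal R$ in $H$. Any other copy comes from a block $\psi\in\mathcal R$ that is an argument of $\mathrm U$ or $\mathrm W$. It lies directly inside a copy of the next larger block $\psi'$, and there are two possibilities.

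- **(A)** The root of $\psi$ is the root of $\psi'$. Then $\psi$ is delayed exactly when $\psi'$ is, so the two blocks have the same kind.
- **(B)** The root of $\psi$ belongs to $\psi'$. Then $\psi$ is not delayed, so its root is existential. If $\psi$ is named, this root is leading and $\psi'$ is closed or named.

Rename bound variables apart. Working from the outside in, Skolemise the leading variables of all copies except those of universal blocks, as follows.

- If the copy is closed, or its root has become a constant, use new constants.
- If its root is a variable $v$, or has become a term $f(v)$, use terms $g(v)$ with new symbols $g$.

By (A) and (B), these cases are exhaustive and $v$ is never universally quantified. Each existential subformula removed is closed in the first case, and has at most $v$ free in the second. Satisfiability is therefore preserved.

If we start from the named form of (1), then (A) and (B) also show that the root of every copy of a named block becomes a constant.

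**Lemma 3.** If $\Pi$ is not generative, satisfiability for $[\Pi]$ is in EXPSPACE.

*Proof.* Here $\Pi_c,\Pi_n\subseteq\exists^*\forall^*$ and $\Pi_u\subseteq\forall^*$. By induction from the outside in, there are no witness blocks, and every existential variable is leading in a closed or named block.

Skolemising the named form thus gives a conjunction of universal sentences without function symbols. It has exponential size, and each conjunct has polynomially many variables. Its set of ground instances has exponential size, so realisability is in NEXPTIME. ∎

**Lemma 4.** If (G) holds, satisfiability for $[\Pi]$ is in 2NEXPTIME. If, in addition, $\forall\forall\notin\Pi_n$, it is in EXPSPACE.

*Proof.* Skolemise the named form. We check that the result is narrow. The condition on terms has been established, so consider a subformula $\forall z\,\delta$ whose quantifier belongs to a copy of a block.

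- In a closed or named block, the quantifiers above it are leading existentials and at most one universal. The leading variables, and any root, have become constants.
- In a witness block, only leading existentials lie above it. These and the root have become terms in at most one common variable.
- In a universal block, no quantifier of the block lies above it, so only the root can be free.

In each case $\forall z\,\delta$ has at most one free variable. The sentence has exponential size, so Lemma 2, with $\eta=\mathbf{true}$, puts realisability in 2NEXPTIME.

If $\forall\forall\notin\Pi_n$, then $\Pi_n\subseteq\exists^*\forall\exists^*$. The argument for witness blocks now applies to named blocks too, and the constants $c_\gamma$ are unnecessary. Skolemise $\alpha_{\mathcal C}$ to obtain $\alpha$. Skolemise $H(x)$ once, with $x$ free, to obtain $\eta(x)$.

The formula $\eta$ implies $H$, and every structure has an expansion satisfying $\forall x(H(x)\Rightarrow\eta(x))$. Hence (1) is equisatisfiable with (2). Both $\alpha$ and $\eta$ are narrow and have polynomial size, so Lemma 2 puts realisability in NEXPTIME. ∎

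## 7 Lower Bounds

Each reduction below builds a constant-domain model from a positive instance, and recovers a solution from any expanding-domain model. It therefore applies to both semantics.

Let $\mathit{Count}$ be a propositional temporal formula, of size polynomial in $n$, making $q_0,\dots,q_{n-1}$ encode $t\bmod 2^n$ at moment $t$. Let $b(x)$ be the number encoded by unary atoms $B_0(x),\dots,B_{n-1}(x)$. The formula

$$\mathit{Stamp}(x)=\bigwedge_{i<n}\big((q_i\wedge\Box B_i(x))\vee(\neg q_i\wedge\Box\neg B_i(x))\big)$$

makes $b(x)$ keep the present value of the counter forever.

The first bound adapts the corridor-tiling argument for the one-variable fragment [6].

**Lemma 5.** For every profile $\Pi$, satisfiability for $[\Pi]$ is EXPSPACE-hard.

*Proof.* Given a domino system and a word $w$ of length $n$, it is EXPSPACE-hard to decide whether the infinite corridor of width $2^n$ has a tiling whose first row is $w$ followed by blanks.

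List the cells row by row along time, using a proposition $p_a$ for each tile $a$. Together with $\mathit{Count}$, propositional formulae express uniqueness of tiles, the first row and horizontal matching. Put $E(x)=\bigwedge_i(B_i(x)\equiv q_i)$. Vertical matching is expressed by

$$\Box\exists x\Big(\mathit{Stamp}(x)\wedge\bigvee_{(a,a')}\big(p_a\wedge\bigcirc(\neg E(x)\ \mathrm U\ (E(x)\wedge p_{a'}))\big)\Big),$$

where $(a,a')$ ranges over vertically matching pairs. Indeed, $E(x)$ next holds exactly $2^n$ moments after $x$ is stamped. The only non-empty pattern used is $\exists$, in a closed block. ∎

Now let $\Pi$ be generative. For a formula $\beta(y,z)$ with both variables free, define $\mathit{Gen}[\beta]$ to be

$$\Box\forall y\exists z\,\beta,\qquad \exists v\Box(D(v)\wedge\forall y\exists z\,\beta),\qquad\text{or}\qquad\Box\forall y\Box\exists z\,\beta,$$

according as $\forall\exists\in\Pi_c$, $\forall\exists\in\Pi_n$ or $\exists\in\Pi_u$. Here $D$ is a new predicate. Each version implies $\Box\forall y\exists z\,\beta$, and is equivalent to it when $D$ is always true. In each version, an undelayed block with root $z$ is a witness block.

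**Lemma 6.** If $\Pi$ is generative and $\forall\forall\in\Pi_n$, satisfiability for $[\Pi]$ is 2NEXPTIME-hard.

*Proof.* Given a domino system and a word $w=w_0\dots w_{n-1}$, it is 2NEXPTIME-hard to decide whether the torus of side $2^{2^n}$ has a tiling with $w$ at the start of a row. This follows from the torus encoding of computations in [2, Section 6.1].

The idea is to collect $2^n$ witnesses over time and use them as the bit positions of coordinates. Binary predicates $R_1,R_2$ hold the bits, and $S_1,S_2$ are the horizontal and vertical successor relations. Further binary predicates encode an $n$-bit number $j_0(y,z)$ and two $(n+1)$-bit numbers $j_1(y,z)$ and $j_2(y,z)$. We also use unary predicates for the tiles, and unary predicates $O_0,\dots,O_{n-1}$.

Let $\Phi(x,y,z)$ be a quantifier-free formula of polynomial size stating the following.

1. The element $y$ has exactly one tile. If $S_k(y,z)$, the tiles of $y$ and $z$ match in direction $k$.
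2. If $O_i(y)$, then $y$ has tile $w_i$. If also $S_1(y,z)$ and $i<n-1$, then $O_{i+1}(z)$.
3. If $S_k(y,z)$, then $R_{3-k}(x,y)\equiv R_{3-k}(x,z)$. Moreover, the truth values of $R_k(x,y)$ and $R_k(x,z)$ are $1,0$ if $b(x)<j_k(y,z)$, are $0,1$ if $b(x)=j_k(y,z)$, and are equal if $b(x)>j_k(y,z)$.
4. If $y$ and $z$ have different tiles and $b(x)=j_0(y,z)$, then $R_k(x,y)\not\equiv R_k(x,z)$ for $k=1$ or $k=2$.

Consider the sentence

$$\mathit{Count}\wedge\Box\exists x\big(\mathit{Stamp}(x)\wedge\Box\forall y\forall z\,\Phi\big)\wedge\Box\exists y\,O_0(y)\wedge\mathit{Gen}[S_1]\wedge\mathit{Gen}[S_2]. \tag{4}$$

The variable $x$ is leading in a closed block. So $\forall y\forall z\,\Phi$ is named, and (4) belongs to $[\Pi]$.

Suppose (4) has a model. At moment $2^n-1$ there are elements $c_i$, for $i<2^n$, such that $b(c_i)=i$ and $\forall y\forall z\,\Phi(c_i,y,z)$. Work in this world. Give each element $d$ two coordinates, the $i$-th bit of coordinate $k$ being $R_k(c_i,d)$.

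By item 3, an $S_k$-edge increments coordinate $k$ modulo $2^{2^n}$ and preserves the other coordinate. The case $j_k\ge2^n$ provides the wrap-around. Every element has both kinds of successor, so every point of the torus occurs. By item 4, applied to $c_i$ with $i=j_0(y,z)$, elements with equal coordinates have equal tiles. Items 1 and 2 now give the required tiling, up to translation.

Conversely, given a tiling, take the torus as the domain and interpret all predicates except the counter rigidly. Interpret tiles, successors and the $O_i$ as intended, and make $D$ true. Let $b$ be any surjection onto $\{0,\dots,2^n-1\}$, and let $R_k(x,y)$ be bit $b(x)$ of coordinate $k$ of $y$.

For $k=1,2$, let $j_k(y,z)$ be the position of the lowest zero in coordinate $k$ of $y$, or $2^n$ if there is none. For $y\ne z$, let $j_0(y,z)$ be a position at which one of their coordinates differs. Then $\Phi$ holds of all triples, and (4) is true. ∎

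**Lemma 7.** If $\Pi$ is generative and (G) fails, satisfiability for $[\Pi]$ is undecidable.

*Proof.* Satisfiability is undecidable for sentences $\kappa=\forall x\exists u\forall w\,M(x,u,w)$ with $M$ quantifier-free and without equality, constants or function symbols [9]. We may assume that all three variables occur in $M$.

Let $S$ be a new binary predicate, and let $A(x,u,w)$ be $S(x,u)\Rightarrow M(x,u,w)$. Then $\kappa$ is equisatisfiable with

$$\kappa'=\forall y\exists z\,S(y,z)\wedge\forall x\forall u\forall w\,A(x,u,w).$$

Since (G) fails, one of the following rows applies.

| Available pattern | Sentence of $[\Pi]$ |
|---|---|
| $\forall\exists\forall\in\Pi_c$ | $\kappa$ |
| $\forall\exists\forall\in\Pi_n$ | $\exists v\Box(D(v)\wedge\kappa)$ |
| $\exists\forall\in\Pi_u$ | $\forall x\Box\exists u\forall w\,M$ |
| $\forall\forall\forall\in\Pi_c$ | $\mathit{Gen}[S]\wedge\forall x\forall u\forall w\,A$ |
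| $\forall\forall\forall\in\Pi_n$ | $\mathit{Gen}[S]\wedge\exists v\Box(D(v)\wedge\forall x\forall u\forall w\,A)$ |
| $\forall\forall\in\Pi_u$ | $\mathit{Gen}[S]\wedge\forall x\Box\forall u\forall w\,A$ |
| $\forall\forall\in\Pi_w$ | $\mathit{Gen}[S(y,z)\wedge\Box\forall u\forall w\,A(z,u,w)]$ |

A model of $\kappa'$, repeated at every moment with $D$ true, satisfies all seven sentences. Conversely, in the first six rows, the initial world of a model satisfies $\kappa$ or $\kappa'$.

In the last row, consider the elements $z$ of the initial world that satisfy $\forall u\forall w\,A(z,u,w)$. Every element has an $S$-successor among them. They therefore form a non-empty substructure satisfying $\kappa'$. ∎

Lemmas 3–7 together prove Theorem 1.

## 8 Classical Prefixes and Expanding Domains

We first state a form of the classification that does not mention kinds. Let $\Sigma$ be a subword-closed set of quantifier words containing $\forall$ and $\exists$. Let $\mathrm{Mon}(\Sigma)$ consist of the monodic sentences in which every chain of nested quantifiers, read through any intervening temporal operators, spells a word of $\Sigma$.

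**Corollary 1 (Monodic Prefix Classes).** Over both constant and expanding domains, satisfiability for $\mathrm{Mon}(\Sigma)$ is decidable if, and only if, $\Sigma\subseteq\exists^*\forall^*$ or $\Sigma\subseteq\exists^*\forall^2\exists^*$. When decidable, it is 2NEXPTIME-complete if $\Sigma$ contains both $\forall\exists$ and $\exists\forall\forall$, and EXPSPACE-complete otherwise.

*Proof.* If neither inclusion holds, $\Sigma$ contains $\forall\exists\forall$, or both $\forall\exists$ and $\forall\forall\forall$. The class then contains the sentences $\kappa$ or $\kappa'$ of Lemma 7.

By induction from the outside in, every universal or witness block lies in the scope of a universal quantifier. Its patterns $w$ thus satisfy $\forall w\in\Sigma$. Hence $\Sigma\subseteq\exists^*\forall^*$ places the class within a non-generative profile, and $\Sigma\subseteq\exists^*\forall^2\exists^*$ places it within one satisfying (G). In the latter case, a named block can have pattern $\forall\forall$ only if $\exists\forall\forall\in\Sigma$. Lemmas 3 and 4 give the upper bounds.

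For the lower bounds, Lemma 5 uses only the chain $\exists$. Sentence (4), with the first version of $\mathit{Gen}$, uses only subwords of $\forall\exists$ and $\exists\forall\forall$. ∎

**Corollary 2 (Limits of Renaming).** Unless EXPSPACE = 2NEXPTIME, there is no polynomial-time reduction of satisfiability for $\mathrm{Mon}(\exists^*\forall^2\exists^*)$ to satisfiability for the renamed Gödel class of Note 1.

*Proof.* The first problem is 2NEXPTIME-hard, and the second is in EXPSPACE by Lemma 4. ∎

**Corollary 3 (Separation of the Semantics).** Consider DSNF problems whose initial and universal parts consist of $\exists^*\forall^2\exists^*$ sentences. Allow also step clauses $L(x)\Rightarrow\bigcirc\psi(x)$, where $\psi(x)$ is a first-order formula with prefix in $\exists^*\forall^2\exists^*$. Satisfiability of these problems is decidable over expanding domains and undecidable over constant domains.

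*Proof.* Over expanding domains, each $\psi(x)$ with $x$ free is a named block, so Lemma 4 applies. Over constant domains, take the universal part $\{\forall xP(x)\}$ and the single step clause $P(x)\Rightarrow\bigcirc\exists u\forall w\,M(x,u,w)$. This problem is satisfiable exactly when $\kappa$ is. ∎

**Note 2.** The calculus of [3] passes from constant to expanding domains by omitting its universal derived step clauses, such as $\forall xP(x)\Rightarrow\bigcirc\forall x\,\psi(x)$. This is precisely the inference that produces $\kappa$ in the last proof. For step clauses with quantified right-hand sides, its soundness can therefore make the difference between a decidable and an undecidable class.

## 9 Conclusions

We have determined when the universal quantifier introduced by renaming can be avoided in equality-free monodic prefix classes. In a named block the root can be treated as a constant. In a witness block it uses up one universal quantifier, but existential quantifiers may still precede the next one. Only in a universal block is the restriction imposed by renaming necessary for the Gödel class. The larger classes can have a price: time can gather exponentially many named elements in one world, and this raises the complexity to 2NEXPTIME.

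Our profiles restrict neither the vocabulary nor the choice of temporal operators, and such restrictions may give further decidable classes. We also leave finite domains open. The proof of Theorem 2 uses a fresh copy of each element at every moment, so that case needs a different argument.
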